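**UDC 519.85**

Claude

*Autonomous unpublished manuscript*

# Optimal Joint Budgets of Gradient and Proximal Calls for Saddle-Point Problems with Nonlinear Coupling

**Abstract.** A composite strongly convex–strongly concave saddle-point problem has six oracles: the gradients of two smooth terms, the proximal maps of two nonsmooth terms, and the two partial gradients of the coupling. We determine, up to absolute constants, which six-tuples of call numbers suffice to solve it to high accuracy. The gradients of the smooth terms and the proximal maps can all be used at their individually optimal rates in one run. The partial gradients of a nonlinear coupling cannot: the product of their call numbers obeys an additional lower bound. One deterministic method attains the whole trade-off curve, and the lower bounds hold for arbitrary randomized methods. This improves the main theorem of Alkousa, Dvinskikh, Stonyakin, Gasnikov and Kovalev and answers their question about joint optimality.

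**Keywords:** saddle-point problem, accelerated method, sliding, proximal oracle, lower bound, Pareto frontier.

## 1. Introduction

Nesterov's fast gradient method [2] minimizes a $\mu$-strongly convex function with $L$-Lipschitz gradient using $O(\sqrt{L/\mu}\ln(1/\varepsilon))$ gradients, and this order is optimal. For a sum of two smooth convex functions, accelerated sliding [3] does more. It differentiates each summand only as often as that summand's own Lipschitz constant requires, so the two oracles do not compete.

Alkousa et al. [1] began a similar theory for the problem
$$\min_x\max_y\ \{r(x)+F(x,y)-h(y)\}$$
with a nonlinear coupling $F$. They bounded separately the numbers of evaluations of $\nabla_xF$, of $\nabla_yF$, and of the gradients or proximal maps of $r$ and $h$. They asked whether these bounds are optimal for the primal and dual counts taken together. Recently Podlipnova et al. [4] found the optimal complexity for smooth unconstrained problems when $(\nabla_xF,\nabla_yF)$ is treated as one oracle. That leaves open the joint behaviour of the two partial gradients and the number of proximal calls.

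We settle both questions. For the upper bound, every oracle runs on its own time grid, and all of them act on a common trajectory. For the lower bound, we build a chain in which each link can be crossed either by many $x$-gradients or by many $y$-gradients.

Section 2 states the problem. Section 3 reviews the known bounds and formulates results i)–iii). Section 4 states five lemmas and derives the results from them. The lemmas are proved in the Appendix, after the conclusion.

## 2. Problem statement

We consider, in finite-dimensional Euclidean spaces,
$$\min_x\max_y\ \{S(x,y):=r(x)+p(x)+F(x,y)-h(y)-q(y)\}.\tag{1}$$
The functions $r$ and $h$ are $\mu_x$- and $\mu_y$-strongly convex, with $L_x$- and $L_y$-Lipschitz gradients. The functions $p$ and $q$ are proper, closed and convex. The coupling $F$ is convex in $x$ and concave in $y$ on the whole space, and
$$\begin{aligned}\|\nabla_xF(x,y)-\nabla_xF(x',y')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yF(x,y)-\nabla_yF(x',y')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$
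We write $G=r+F-h$, $z=(x,y)$, and $z^*$ for the saddle point.

The six oracles return $\nabla r$, $\nabla h$, $\nabla_xF$, $\nabla_yF$, $\operatorname{prox}_{p/\sigma}$ and $\operatorname{prox}_{q/\sigma}$, at any point and for any $\sigma>0$. A *budget* $N=(N_r,N_h,N_x,N_y,N_p,N_q)$ bounds the numbers of calls, in this order. A prox-friendly strongly convex term in the sense of [1], together with its constraint set, is a sum $r+p$ with $r=\frac{\mu_x}2\|x\|^2$.

Rescaling $x$ and $y$, we assume $\mu_x=\mu_y=1$. The problem class is then described by five numbers, which in the original units are
$$R=\sqrt{\frac{L_x}{\mu_x}},\quad H=\sqrt{\frac{L_y}{\mu_y}},\quad A=\sqrt{\frac{L_{xx}}{\mu_x}},\quad B=\sqrt{\frac{L_{yy}}{\mu_y}},\quad \Gamma=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.$$
These are known upper bounds, and we take each of them to be at least 2. For $0<\varepsilon\le1/2$ put $\Lambda=\ln(1/\varepsilon)$, and put $\kappa=R+H+A+B$.

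A budget is *$\varepsilon$-sufficient* if some method, possibly randomized, stays within it and returns $\hat z$ with
$$\mathbb E\|\hat z-z^*\|\le\varepsilon\|z^0-z^*\|$$
for every instance of the class, in every dimension and from every starting point $z^0$. The queries are unrestricted.

The duality gap used in [1] changes only the argument of the logarithm. Indeed, let $\mathcal G=(\nabla_xG,-\nabla_yG)$, and obtain $z^+$ by applying $\operatorname{prox}_p$ and $\operatorname{prox}_q$ to the blocks of $z-\mathcal G(z)$. By strong convexity and concavity, the gap at $z^+$ is at most $\frac12\|z-z^+-\mathcal G(z)+\mathcal G(z^+)\|^2$. This is at most $\|z-z^*\|^2$ times a polynomial in the five parameters.

## 3. Main results

The closest known results are the following. Logarithmic factors are omitted in items 1)–3).

1) The main theorem of [1] gives $N_r=R$, $N_x=A+\Gamma$, $N_y=(A+\Gamma)B$ and $N_h=(A+\Gamma)H$. For prox-friendly terms it gives $N_p=A+\Gamma$ and $N_q=(A+\Gamma)B$.

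2) For a single gradient oracle, accelerated methods were developed in [6–8]. Quadratic instances give the lower bound $A+B+\Gamma$ [5].

3) Composite and coupling gradients are separated in [9], and optimally for bilinear coupling in [10]. The partial gradients are counted separately in [11], where $N_x=A^2+\Gamma$ and $N_y=B^2+\Gamma$. They are also counted separately in [12], which optimizes the number of exchanges between the players.

4) For $p=q=0$, Podlipnova et al. [4] obtain the optimal orders $R\Lambda$ and $H\Lambda$ for $\nabla r$ and $\nabla h$. For the *pair* $(\nabla_xF,\nabla_yF)$ they obtain the optimal order $(A+B+\Gamma+\sqrt{AB\Gamma})\Lambda$.

**Theorem.** *There are absolute constants $C,c>0$ with the following properties.*

**i)** *For every $t\in[1,\Gamma]$, a deterministic method reaches accuracy $\varepsilon$ with, simultaneously,*
$$\begin{aligned}N_r&\le CR\Lambda',&N_x&\le C(\Gamma+tA)\Lambda',&N_p&\le C(R+A+\Gamma)\Lambda',\\ N_h&\le CH\Lambda',&N_y&\le C(\Gamma+B\Gamma/t)\Lambda',&N_q&\le C(H+B+\Gamma)\Lambda'.\end{aligned}\tag{2}$$
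*Here $\Lambda'=\ln(\kappa/\varepsilon)$ in general, and $\Lambda'=\Lambda$ if $p=q=0$.*

**ii)** *Every $\varepsilon$-sufficient budget satisfies*
$$\begin{aligned}N_r&\ge cR\Lambda,&N_x&\ge c(A+\Gamma)\Lambda,&N_p&\ge c(R+A+\Gamma)\Lambda,\\ N_h&\ge cH\Lambda,&N_y&\ge c(B+\Gamma)\Lambda,&N_q&\ge c(H+B+\Gamma)\Lambda,\end{aligned}\tag{3}$$
$$N_xN_y\ge c^2AB\Gamma\Lambda^2.\tag{4}$$
*Conversely, suppose that $\varepsilon\le1/\kappa$ or $p=q=0$. Then every budget satisfying (3) and (4) with a large enough absolute constant in place of $c$ is $\varepsilon$-sufficient.*

**iii)** *Let $p=q=0$, and suppose that in the original units $\|\nabla_yF(x,y)-\nabla_yF(x',y)\|\ge\sigma_0\|x-x'\|$ for all $x,x',y$. Then i) holds with $\mu_x$ replaced, in the parameters and in the norm, by $\tilde\mu_x=\mu_x+\sigma_0^2/(L_y+L_{yy})$.*

The hard instances for $N_x$ and $N_y$ have $p=q=0$ and known quadratic $r,h$. The bound $N_p\ge c(A+\Gamma)\Lambda$ also holds with such $r,h$ and with $q=0$. So ii) covers every combination of smooth and prox-friendly terms considered in [1]. One deletes the inequalities for absent oracles and sets $R=2$ or $H=2$ for a known quadratic term.

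We note three consequences, omitting the factor $\Lambda$.

*Comparison with [1].* If $N_x$ is kept at its optimal order $A+\Gamma$, the best possible $N_y$ is $\Gamma+B\min\{A,\Gamma\}$, in place of $B\max\{A,\Gamma\}$. For a prox-friendly dual term, the proximal count drops from $(A+\Gamma)B$ to $B+\Gamma$. Statement iii) extends result ii) of [1] to nonlinear coupling.

*Comparison with [4].* If the two partial gradients cost $\pi_x$ and $\pi_y$, their optimal total cost has order
$$\pi_x(A+\Gamma)+\pi_y(B+\Gamma)+\sqrt{\pi_x\pi_yAB\Gamma}.$$
Item 4) is the case $\pi_x=\pi_y$. For $A=D^3$ and $B=\Gamma=D$, the pair $(N_x,N_y)$ is $(D^3,D^4)$ in [1], $(D^6,D^2)$ in [11] and $(D^3,D^3)$ in [4]. The optimal pairs are $(D^{3+s},D^{2-s})$ with $0\le s\le1$.

*Proximal calls are not subject to the trade-off.* For $A=B=\Gamma=D$ and $R=H=2$, order $D^{3/2}$ partial gradients are necessary, but $O(D)$ proximal calls suffice. Any method that makes a proximal step for each gradient is therefore polynomially suboptimal in proximal calls.

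## 4. Auxiliary statements and derivation of the main results

### 4.1. Upper bounds

A *rule* on a time interval assigns a *force* $g(\tau)$ to every piecewise constant trajectory. The interval is divided in advance into finitely many cells. On each cell, each block of the force has the form $b+\sigma x(\tau)$ or $b+\sigma y(\tau)$, with $\sigma>0$ fixed. The vector $b$ is computed at the start of the cell from the past of the trajectory, using oracle calls. A bar denotes the mean over the interval.

The first lemma puts the estimate behind accelerated sliding [3] in this form.

**Lemma 1.** *Let $f$ be convex with $L$-Lipschitz gradient, let $I$ have length $\ell$, let $\beta>0$, and let $c$ be a point. There is a rule on $I$ with $\lceil2\sqrt{L\ell/\beta}\rceil$ gradient calls which produces a point $c^+$ and the slope of an affine function $l\le f$ such that, for all $u$,*
$$\int_I\langle g,x-u\rangle\,d\tau\ge\ell\,(f(\bar x)-l(u))+\frac\beta2\left(\|c^+-u\|^2-\|c-u\|^2\right).$$

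**Lemma 2.** *Let $t\in[1,\Gamma]$ and $\beta\in(0,1]$. There is a rule on $[0,1]$ with $O((\Gamma+tA)/\beta)$ calls of $\nabla_xF$ and $O((\Gamma+B\Gamma/t)/\beta)$ calls of $\nabla_yF$ such that, for all $w=(u,v)$,*
$$\int_0^1\langle g,z-w\rangle\,d\tau\ge F(\bar x,v)-F(u,\bar y)-\beta\|w-z^0\|^2.$$

The proof of Lemma 2 uses several known devices. These are freezing the opponent for one round [7, 12], an optimistic correction [14], and accelerating the two players unequally [13, 8, 4]. The next lemma uses the Peaceman–Rachford reflection [15].

**Lemma 3.** *Let $P,\beta>0$, and let $x^0,\xi^0$ be given. There is a rule on $[0,1]$ with $\lceil P/\beta\rceil$ proximal calls for $p$ such that, whenever $\xi^*\in\partial p(x^*)$,*
$$\int_0^1\langle g,x-x^*\rangle\,d\tau\ge\langle\xi^*,\bar x-x^*\rangle-\frac\beta2\Big(\|x^0-x^*\|^2+\frac{\|\xi^0-\xi^*\|^2}{P^2}\Big).$$

> **Algorithm 1 (one stage).** Input: $z^0$ and $t$. Put $\beta=1/24$.
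>
> 1. Compute $\xi^0=-\nabla_xG(z^0)$ and $\eta^0=\nabla_yG(z^0)$.
> 2. On $[0,1]$, start the rule of Lemma 1 for $r$ with $c=x^0$ and for $h$ with $c=y^0$. Start the rule of Lemma 2 for $F$.
> 3. Start the rule of Lemma 3 for $p$ with data $x^0,\xi^0$ and $P=R+A+\Gamma$. Start it for $q$ with data $y^0,\eta^0$ and $P=H+B+\Gamma$. Omit this step if $p=q=0$.
> 4. Go through the cells of the common refinement of all the partitions. On each cell, let $z(\tau)$ be the constant at which the forces sum to zero.
> 5. Output $\bar z$.

Step 4 is explicit, since each block of the total force is $b+\sigma x$ or $b+\sigma y$ with $\sigma>0$.

**Proof of i).** Let $g_{\rm sm}$ be the sum of the forces in step 2. By Lemmas 1 and 2, for all $w=(u,v)$,
$$\int_0^1\langle g_{\rm sm},z-w\rangle\,d\tau\ge G(\bar x,v)-G(u,\bar y)-\tfrac32\beta\|w-z^0\|^2.\tag{5}$$
Put $\xi^*=-\nabla_xG(z^*)\in\partial p(x^*)$ and $\eta^*=\nabla_yG(z^*)\in\partial q(y^*)$. Define
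$$E(z)=G(x,y^*)-G(x^*,y)+\langle\xi^*,x-x^*\rangle+\langle\eta^*,y-y^*\rangle.$$
This is the sum of the Bregman divergences of $G(\cdot,y^*)$ and $-G(x^*,\cdot)$. Hence
$$\tfrac12\|z-z^*\|^2\le E(z)\le\tfrac12\kappa^2\|z-z^*\|^2.$$
The convex function $G(\cdot,y^*)$ has an $(R^2+A^2)$-Lipschitz gradient, so
$$\|\xi^0-\xi^*\|\le\sqrt{2(R^2+A^2)E(z^0)}+\Gamma\|y^0-y^*\|\le(R+A+\Gamma)\sqrt{2E(z^0)}.$$
The symmetric bound holds for $\eta^0-\eta^*$.

Add (5) at $w=z^*$ to the two inequalities of Lemma 3. The forces sum to zero, so
$$E(\bar z)\le2\beta\|z^0-z^*\|^2+2\beta E(z^0)\le6\beta E(z^0)=\tfrac14E(z^0).$$
Thus $\lceil\log_2(\kappa/\varepsilon)\rceil$ stages suffice, and the call counts in Lemmas 1–3 give (2).

If $p=q=0$, then $g_{\rm sm}=0$, and (5) gives $\|\bar z-z^*\|^2\le\frac18\|z^0-z^*\|^2$. Then $O(\Lambda)$ stages suffice. ∎

**Proof of iii).** Rescale so that $\tilde\mu_x=\mu_y=1$, and put $L=L_y+L_{yy}\ge1$. Inequality (5) does not use strong convexity, and its left side is zero. Let $e=\nabla_yG(\bar x,y^*)$. Since $\nabla_yG(z^*)=0$, we have $\|e\|\ge\sigma_0\|\bar x-x^*\|$. Taking $w=(x^*,y^*+e/L)$ in (5) gives
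$$\frac{\mu_x}2\|\bar x-x^*\|^2+\frac12\|\bar y-y^*\|^2+\frac{\|e\|^2}{2L}\le\frac18\|z^0-z^*\|^2+\frac{\|e\|^2}{8L}.$$
As $\mu_x+\sigma_0^2/L=1$, each stage divides the squared distance by at least 3. ∎

**Remark 1.** In [1] the assumptions on $F$ are imposed only on the closed feasible set $Q=\operatorname{dom}p\times\operatorname{dom}q$. The four gradient bounds in (2) remain valid in that setting, with $\Lambda'=\Lambda$, provided $z^0\in Q$ and projections onto $Q$ are available. Two changes are needed.

- Replace step 3 by forces in $\partial p(x(\tau))$ and $\partial q(y(\tau))$. Step 4 then becomes a proximal step.
- In Proposition 1 below, add to the force a normal vector $\nu(\tau)$ of the feasible set at $x(\tau)$. Add to $l$ the affine function $\int\langle\nu,\cdot-x\rangle\,d\tau$, which is nonpositive on that set.

All gradients are then evaluated in $Q$, and all minorants are used only there. We obtain $S(\bar x,v)-S(u,\bar y)\le\frac32\beta\|w-z^0\|^2$ for $w\in Q$, which gives the same contraction as for $p=q=0$. This variant does not keep the proximal bounds in (2).

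### 4.2. Lower bounds

A *model* is an instance of (1) whose five functions all have Lipschitz gradients and whose smoothness constants are strictly below the prescribed ones. Let $f$ be one of these functions and $J$ a set of coordinates. Write $J^f$ for the union of $J$ with the supports of $\nabla f(z)$ over all $z$ supported in $J$. In a model we also require $(J^p)^p=J^p$ and $(J^q)^q=J^q$.

A sequence of calls *opens* coordinates as follows, starting from $J=\varnothing$. A call for $f\in\{r,h,p,q\}$ replaces $J$ by $J^f$. A call of $\nabla_xF$ adds the $x$-coordinates of $J^F$, and a call of $\nabla_yF$ adds its $y$-coordinates.

**Lemma 4.** *Let $N$ be $\varepsilon$-sufficient. If no sequence of calls within $N$ opens coordinate $i$ of a model, then $|z_i^*|\le2\varepsilon\|z^*\|$.*

Random rotations of chains with dead zones come from [16, 17]. Our proof creates such zones in any model, at an arbitrarily small cost in the constants.

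Restarting a method $j$ times shows that $jN$ is $\varepsilon^j$-sufficient. Suppose that for every $j$ some model has a coordinate that cannot be opened within $jN$ and satisfies $|z_i^*|\ge c'\rho^{j\nu}\|z^*\|>0$, with $c',\rho,\nu$ independent of $j$. Letting $j\to\infty$ in Lemma 4 then gives
$$\Lambda\le\nu\ln(1/\rho).\tag{6}$$

**Lemma 5.** *There is an absolute constant $C_2\ge1$ with the following property. Let $\alpha,\alpha'\ge2$ and integers $n,n'\ge1$ satisfy $C_2\alpha n\le A$, $C_2\alpha'n'\le B$ and $C_2\alpha\alpha'\le\Gamma$. Then every $\varepsilon$-sufficient budget satisfies*
$$\Lambda\le\frac3{\alpha\alpha'}\Big(\frac{N_x}n+\frac{N_y}{n'}\Big).$$

**Proof of (3).** We use Nesterov's quadratic chain [18] and its splitting into odd and even links [16]. Let $\ell_i(x)=s(x_i-x_{i+1})$ for $0\le i<d$, where $x_0:=1$ is a constant. Define $\rho\in(0,1)$ by $\rho^{-1/2}-\rho^{1/2}=1/s$, so that $\ln(1/\rho)\le1/s$.

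At the point $x_i=\rho^i$, the gradient of $\frac12\|x\|^2+\frac12\sum_i\ell_i(x)^2$ vanishes except in the last coordinate, where it is $O(\rho^d)$. So the distance from this point to the minimizer tends to zero as $d\to\infty$.

Start from $r=\frac12\|x\|^2$, $h=\frac12\|y\|^2$ and $F=p=q=0$. We obtain a model in each of three ways:

- add $\frac12\sum\ell_i^2$ to $r$, with $s=R/4$;
- put $F=\frac12\sum\ell_i^2$, with $s=A/4$;
- put $F=\sum y_i\ell_i(x)$, with $s=\Gamma/4$.

In each case $x^*$ is the minimizer above, and $\|z^*\|$ is bounded in $d$. The largest open index of $x$ grows only through calls of $\nabla r$ in the first case and of $\nabla_xF$ in the other two. It grows by at most one per call, so (6) holds with $\nu=N_r$ or $\nu=N_x$.

Next, in each of the three models, remove the links with odd $i$ and put $p=\frac12\sum_{i\text{ odd}}\ell_i^2$. This does not change $x^*$. The odd links involve disjoint pairs, so $(J^p)^p=J^p$. After $k$ proximal calls the largest open index of $x$ is at most $2k+1$. So (6) holds with $\nu=2N_p$.

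Altogether,
$$N_r\ge\tfrac18R\Lambda,\qquad N_x\ge\tfrac18\max\{A,\Gamma\}\Lambda,\qquad N_p\ge\tfrac18\max\{R,A,\Gamma\}\Lambda.\tag{7}$$
Exchanging the players gives the other three bounds. ∎

**Proof of (4).** Put
$$\alpha'=\frac{24C_2N_x}{A\Lambda},\qquad\alpha=\frac{24C_2N_y}{B\Lambda}.$$
By (7) and its counterpart, $\alpha'\ge\max\{2,\Gamma/A\}$ and $\alpha\ge\max\{2,\Gamma/B\}$.

Suppose that $C_2\alpha\alpha'\le\Gamma$. Then $C_2\alpha\le A$ and $C_2\alpha'\le B$. So Lemma 5 applies with $n=\lfloor A/(C_2\alpha)\rfloor$ and $n'=\lfloor B/(C_2\alpha')\rfloor$, and gives
$$\Lambda\le6C_2\Big(\frac{N_x}{A\alpha'}+\frac{N_y}{B\alpha}\Big)=\frac\Lambda2.$$
This is impossible. Hence $C_2\alpha\alpha'>\Gamma$, which is (4). ∎

**Proof of the converse in ii).** Let (3) and (4) hold with a constant $C'$, and take $t=\min\{\Gamma,N_x/(C'A\Lambda)\}\in[1,\Gamma]$. Then $C'tA\Lambda\le N_x$ and $C'B\Gamma\Lambda/t\le N_y$. Since $\Lambda'\le2\Lambda$, the method of i) fits in the budget when $C'\ge4C$. ∎

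## 5. Conclusion

The sufficient budgets for problem (1) are described by six individual inequalities and one product inequality. Only the two partial gradients of the coupling compete with each other. When (4) does not follow from (3), no method is optimal for both, and the best choice of $t$ depends on their prices.

Some questions remain. With proximal terms and moderate accuracy $\varepsilon>1/\kappa$, our bounds may differ by a factor $O(\ln\kappa)$. The optimal proximal counts use gradients of $F$ outside the feasible set, and we do not know whether this can be avoided. Finally, the lower bounds need very large dimension.

## 6. Appendix

We repeatedly use the following consequence of Jensen's inequality. If $\bar x$ is the mean of $x(\tau)$ over $I$, then
$$\frac1{|I|}\int_I\langle x-c,x-u\rangle\,d\tau\ge\frac12\left(\|\bar x-c\|^2+\|\bar x-u\|^2-\|c-u\|^2\right).\tag{8}$$
Hessians of functions with Lipschitz gradients are understood almost everywhere. By mollification, almost-everywhere Hessian bounds imply the corresponding global convexity and Lipschitz properties. We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 0 on $[-1,1]$ and to 1 outside $(-2,2)$.

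### 6.1. Proof of Lemma 1

Let $I=[0,\ell]$ and $n=\lceil2\sqrt{L\ell/\beta}\rceil$. Put $\tau_j=\ell j^2/n^2$ and $a_j=\tau_j-\tau_{j-1}$. Then $La_j^2/\tau_j\le4L\ell/n^2\le\beta$.

Let $c_0=c$. Let $c_j$ be the mean of $x$ over the cell $(\tau_{j-1},\tau_j]$, and let $\bar x_j$ be its mean over $[0,\tau_j]$, with $\bar x_0=c$. On cell $j$ use
$$w_j=\frac{\tau_{j-1}\bar x_{j-1}+a_jc_{j-1}}{\tau_j},\qquad g=\nabla f(w_j)+\frac\beta{a_j}(x-c_{j-1}).$$
Let $l_j$ be the tangent of $f$ at $w_j$. Since $\bar x_j-w_j=a_j(c_j-c_{j-1})/\tau_j$, smoothness and convexity give
$$\tau_jf(\bar x_j)\le\tau_{j-1}f(\bar x_{j-1})+a_jl_j(c_j)+\tfrac\beta2\|c_j-c_{j-1}\|^2.$$
By (8), the integral of $\langle g,x-u\rangle$ over cell $j$ is at least
$$a_j\big(l_j(c_j)-l_j(u)\big)+\tfrac\beta2\left(\|c_j-c_{j-1}\|^2+\|c_j-u\|^2-\|c_{j-1}-u\|^2\right).$$
Combine the two inequalities and sum over $j$. This proves the lemma with $c^+=c_n$ and $l=\ell^{-1}\sum_ja_jl_j$. ∎

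### 6.2. Proof of Lemma 2

We first show how to transfer an affine minorant to a nearby function.

**Proposition 1.** *Let $f$ be convex with $L$-Lipschitz gradient, and let $f-f^0$ be $\delta$-Lipschitz. Let $l^0\le f^0$ be affine with known slope. Given a point $c$ and $\lambda>0$, one can find with $\lceil2\sqrt{L/\lambda}\rceil$ gradients of $f$ the slope of an affine $l\le f$ such that*
$$(f-l)(c)+\frac{\|\nabla l-\nabla l^0\|^2}{4\lambda}\le(f^0-l^0)(c)+\frac{\delta^2}{2\lambda}.$$

*Proof.* Apply Lemma 1 with $\ell=1$ and $\beta=\lambda$ to the auxiliary trajectory defined by $g=\nabla l^0-\lambda(x-c)$. Together with (8), it gives for all $u$
$$(f-l^0)(\bar x)+\tfrac\lambda2\|\bar x-c\|^2\le(l-l^0)(u)+\lambda\|u-c\|^2.$$
The left side is at least
$$(f-f^0)(\bar x)+\tfrac\lambda2\|\bar x-c\|^2\ge(f-f^0)(c)-\frac{\delta^2}{2\lambda}.$$
The minimum of the right side over $u$ is $(l-l^0)(c)-\|\nabla l-\nabla l^0\|^2/(4\lambda)$. ∎

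*The rule.* We may assume $t\le\sqrt\Gamma$. Otherwise exchange the players and replace $t$ by $\Gamma/t$. Put
$$K=\lceil3\Gamma/\beta\rceil,\qquad m=\lceil\Gamma/t^2\rceil,\qquad M_k=\min\{k,m\}.$$
Divide $[0,1]$ into equal rounds $I_1,\dots,I_K$. Let $z_k=(x_k,y_k)$ be the mean of the trajectory over $I_k$. Put $z_0=c_0=z^0$, $\hat x_0=x^0$, $e_0=0$ and $\lambda_0=0$. Define
$$\hat x_k=\frac{(M_k-1)\hat x_{k-1}+x_k}{M_k},\qquad F_k(x,y)=M_kF\Big(\frac{(M_k-1)\hat x_{k-1}+x}{M_k},\,y\Big).$$
The function $F_k$ is convex–concave. Its diagonal smoothness constants are $A^2/M_k$ and $B^2M_k$, and its mixed constant is $\Gamma$. This transfer of curvature between the players produces the trade-off.

Each of the functions
$$f_k^0(x,y)=F_k(x,y_{k-1})-F_k(x_{k-1},y),\qquad f_k(x,y)=F_k(x,y_k)-F_k(x_k,y)$$
is a convex function of $x$ plus a convex function of $y$. During round $k$, apply Lemma 1 to the two summands of $f_k^0$ separately, starting from the blocks of $c_{k-1}$. This gives a force $g^0$, a point $c_k$ and a minorant $l_k^0\le f_k^0$.

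At the end of the round, apply Proposition 1 to each summand of $f_k$, at the blocks of $z_k$ and with $\lambda=\Gamma$. The two values of $\delta$ are $\Gamma\|y_k-y_{k-1}\|$ and $\Gamma\|x_k-x_{k-1}\|$. Write the resulting minorant of $f_k$ as
$$l_k(x,y)=l_k'(x)-M_k\lambda_k(y),\qquad l_k'\le F_k(\cdot,y_k),\qquad\lambda_k\ge F(\hat x_k,\cdot),$$
and put $e_k=\nabla l_k-\nabla l_k^0$. The force of our rule in round $k$ is
$$g=g^0+e_{k-1}+3\Gamma(z-z_{k-1})+\big(0,(M_k-1)\nabla\lambda_{k-1}\big).$$

*The inequality.* Put $\Delta_k=z_k-z_{k-1}$. Since $f_k(z_k)=0$, Proposition 1 gives
$$f_k^0(z_k)-l_k^0(w)\ge-l_k(w)-\langle e_k,z_k-w\rangle+\frac{\|e_k\|^2}{4\Gamma}-\frac\Gamma2\|\Delta_k\|^2.\tag{9}$$
Define
$$V_k=\frac{K\beta}2\|c_k-w\|^2+\frac{3\Gamma}2\|z_k-w\|^2-\langle e_k,z_k-w\rangle+\frac{\|e_k\|^2}{4\Gamma}\ \ge0.$$
By Lemma 1, (8) and (9),
$$\begin{aligned}K\int_{I_k}\langle g,z-w\rangle\,d\tau\ge{}&V_k-V_{k-1}-l_k(w)+(M_k-1)\big(\lambda_{k-1}(y_k)-\lambda_{k-1}(v)\big)\\&+\Big[\Gamma\|\Delta_k\|^2+\langle e_{k-1},\Delta_k\rangle+\frac{\|e_{k-1}\|^2}{4\Gamma}\Big].\end{aligned}$$
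The bracket is nonnegative. By convexity in $x$,
$$l_k'(u)\le F_k(u,y_k)\le(M_k-1)\lambda_{k-1}(y_k)+F(u,y_k).$$
Therefore
$$K\int_{I_k}\langle g,z-w\rangle\,d\tau\ge V_k-V_{k-1}+M_k\lambda_k(v)-(M_k-1)\lambda_{k-1}(v)-F(u,y_k).$$

Sum over $k$. The coefficient of $\lambda_k(v)$ is $\omega_k=M_k-M_{k+1}+1\ge0$ for $1\le k<K$, and $\omega_K=M_K$. The same summation by parts gives $\sum\omega_k=K$ and $\sum\omega_k\hat x_k=\sum x_k=K\bar x$. Hence
$$\sum_k\omega_k\lambda_k(v)\ge KF(\bar x,v),\qquad\sum_kF(u,y_k)\le KF(u,\bar y).$$
Since $V_K\ge0$ and $V_0\le K\beta\|z^0-w\|^2$, the required inequality follows.

*The counts.* Round $k$ uses at most $2+4A/\sqrt{M_k\Gamma}$ calls of $\nabla_xF$ and at most $2+4B\sqrt{m/\Gamma}$ calls of $\nabla_yF$. The stated totals follow from
$$\sum_kM_k^{-1/2}\le2\sqrt K+\frac K{\sqrt m},\qquad K\le\frac{4\Gamma}\beta,\qquad\frac\Gamma{t^2}\le m\le\frac{2\Gamma}{t^2}.\qquad∎$$

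### 6.3. Proof of Lemma 3

Use $n=\lceil P/\beta\rceil$ equal cells, and let $c_j$ be the mean of $x$ over cell $j$. Let $\mathcal R=2\operatorname{prox}_{p/P}-\mathrm{Id}$, which is nonexpansive. Put
$$m_0=x^0-\xi^0/P,\qquad g=P(x-m_{j-1})\ \text{ on cell }j,\qquad m_j=\mathcal R(2c_j-m_{j-1}).$$
The point $m^*=x^*-\xi^*/P$ satisfies $m^*=\mathcal R(2x^*-m^*)$. By Jensen's inequality, the mean of $\langle g-\xi^*,x-x^*\rangle$ over cell $j$ is at least
$$\frac P4\left(\|2(c_j-x^*)-(m_{j-1}-m^*)\|^2-\|m_{j-1}-m^*\|^2\right)\ge\frac P4\left(\|m_j-m^*\|^2-\|m_{j-1}-m^*\|^2\right).$$
So its integral over $[0,1]$ is at least $-\frac\beta4\|m_0-m^*\|^2$, which implies the claim. ∎

### 6.4. Proof of Lemma 4

Let the model have $d$ coordinates. Let $W=\operatorname{diag}(U,V)$, where $U$ and $V$ have $D$ rows and orthonormal columns, one column for each coordinate of the model. For $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^{2D}$ write $z=W^{\mathsf T}\mathbf z$ and $\mathbf z_\perp=\mathbf z-Wz$. In this proof $C$ depends only on the model.

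*Step 1: modifying the model.* Let $f$ be one of $F$, $p$, $q$, $r-\frac12\|x\|^2$, $h-\frac12\|y\|^2$. If $f=0$, leave it unchanged. For a function of one block, read that block in place of $z$ and $\mathbf z$ below. For $0<\theta\le1$ define
$$\pi_J(z)=\prod_{i\in J}\chi(z_i)\prod_{i\notin J}(1-\chi(z_i)),\qquad\hat f_\theta(z)=\sum_J\pi_J(z/\theta)\,f(P_{J^f}z),$$
$$f_\theta(\mathbf z)=\big(1-\chi(\theta\|\mathbf z\|)\big)\hat f_\theta(z).$$
Here $P_J$ is the coordinate projection, and the weights $\pi_J$ sum to one.

The difference $f-f\circ P_{J^f}$ has a Lipschitz gradient. It vanishes, together with its gradient, at all points supported in $J$. The support of $\pi_J(\cdot/\theta)$ lies within distance $2\theta\sqrt d$ of such points. On that support the difference is therefore at most $C\theta^2$ in absolute value, and its gradient has norm at most $C\theta$. In particular,
$$|\hat f_\theta-f|\le C\theta^2,\qquad\|\nabla\hat f_\theta-\nabla f\|\le C\theta.$$
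Where $\theta\|\mathbf z\|\le2$, we also have $|\hat f_\theta|\le C\theta^{-2}$ and $\|\nabla\hat f_\theta\|\le C\theta^{-1}$.

By the product rule, $\nabla^2f_\theta$ is thus the sum of two parts:

- a combination of the Hessians of $f(P_{J^f}W^{\mathsf T}\mathbf z)$, with nonnegative weights of sum at most one;
- an error of norm at most $C$, which vanishes unless one of the $d+1$ numbers $|z_i|/\theta$, $\theta\|\mathbf z\|$ lies in $[1,2]$.

The first part obeys the same sign conditions and block bounds as $\nabla^2f$.

Average $f_\theta$ over $\theta=4^{-s}$, $M<s\le2M$. At any point at most $d+1$ of these scales contribute an error, so the averaged error is at most $\delta=C(d+1)/M$. Add $\frac\delta2(\|\mathbf x\|^2-\|\mathbf y\|^2)$ if $f=F$, and $\frac\delta2\|\cdot\|^2$ otherwise. Call the result $\tilde f$, and restore the terms $\frac12\|\mathbf x\|^2$ and $\frac12\|\mathbf y\|^2$ in $r$ and $h$.

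For large $M$ the new instance belongs to the class. Its saddle operator at $Wz^*$ tends to zero as $M\to\infty$. By strong monotonicity, the distance from its saddle point to $Wz^*$ also tends to zero. Both statements are uniform in $D$ and $W$.

*Step 2: the answers.* Identify a one-block vector with the pair whose other block is zero. Every answer at a query $\mathbf z$ has the form $(s\mathbf x,s'\mathbf y)+W\mathbf g$, where $s,s',\mathbf g$ depend only on $z$, $\|\mathbf z\|$ and the proximal parameter. For proximal calls this follows from rotational symmetry in the orthogonal complement of the columns; we take $s=s'=0$ for such a call if $\mathbf z_\perp=0$.

Put $\theta_0=4^{-2M}$ and $\vartheta=\theta_0^2/2$. Call $\mathbf z$ *$J$-blind* if $|z_i|\le\vartheta\|\mathbf z_\perp\|$ for all $i\notin J$. We claim that at a $J$-blind query, $\mathbf g$ is supported in $J^f$.

Consider a gradient call. If $\|\mathbf z\|\ge2/\theta_0$, then $\mathbf g=0$. Otherwise $|z_i|<\theta_0$ for all $i\notin J$. Near $z$ only subsets of $J$ then have nonzero weight, so every $\hat f_\theta$ locally depends only on the coordinates in $J^f$.

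Consider a proximal call for $p$; the case of $q$ is the same. Let $\mathcal L$ be the span of $\mathbf x$ and the columns of $U$ indexed by $J^p$. All points of $\mathcal L$ are $J^p$-blind. Since $(J^p)^p=J^p$, the map $\nabla\tilde p$ sends $\mathcal L$ into itself. So the minimizer of the proximal objective over $\mathcal L$ is its global minimizer. This proves the claim.

*Step 3: random columns.* Choose $U$ and $V$ independently and uniformly, and start the method at zero. Count the output as a last query, so that the number of queries is at most a number $T$ independent of $D$. Say that coordinate $k$ is *disclosed* once an answer has $\mathbf g_k\ne0$.

Fix $k$, and condition on the random seed and on all columns except the $k$-th column $\mathbf u$. Then $\mathbf u$ is uniform on the unit sphere of a subspace $\mathcal H$ of dimension at least $D-d$. Until $k$ is disclosed, the run depends on $\mathbf u$ only through the numbers $\langle\mathbf u,\mathbf z\rangle$ at the queries.

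Orthonormalize the projections onto $\mathcal H$ of the queries, up to and including the disclosing one. Given the earlier measurements, the unmeasured part of $\mathbf u$ is uniform on a sphere of radius at most one. Hence the projection of $\mathbf u$ onto the span of these directions has expected squared norm at most $T/(D-d-T)$.

So, with probability tending to one as $D\to\infty$, for every $k$ and every such query,
$$|z_k|\le\tfrac\vartheta2\big(|z_k|+\|\mathbf z_\perp\|\big),\qquad\text{and hence}\qquad|z_k|\le\vartheta\|\mathbf z_\perp\|.$$
On this event every query is blind with respect to the set disclosed before it. By Step 2 and induction, only open coordinates are disclosed. Coordinate $i$ is therefore never disclosed, and the output $\mathbf z$ satisfies
$$\|\mathbf z-Wz^*\|^2\ge(z_i-z_i^*)^2+\|\mathbf z_\perp\|^2\ge(z_i-z_i^*)^2+z_i^2\ge\tfrac12(z_i^*)^2.$$
Take expectations, let $D\to\infty$, and then let $M\to\infty$. This gives $\varepsilon\|z^*\|\ge|z_i^*|/\sqrt2$. ∎

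### 6.5. Proof of Lemma 5

The idea of a nonlinear link whose derivatives in the two distant variables vanish when both are zero is due to [4]. We build such a link from a variant of Peano's function with unequal mixed derivatives. We then attach two paths of independent lengths, one for each player.

*The link.* For real $X,X',Y,Y'$ put $a=X-X'$ and $b=Y-Y'$. Define
$$\omega(a,b)=ab\,(2\chi(a/b)-1),\qquad\omega_1=\partial_a\omega+b,\qquad\omega_2=\partial_b\omega-a,$$
$$\Omega_1=(1-\chi(X'/a))\,X'\omega_1(a,b),\qquad\Omega_2=(1-\chi(Y'/b))\,Y'\omega_2(a,b).$$
Each of $\omega,\Omega_1,\Omega_2$ is set to zero where its denominator vanishes. Put
$$\phi(X,X',Y,Y')=XY'-YX'+\omega+\Omega_1+\Omega_2.$$

We have $\omega_1=0$ for $|a|\le|b|$, and $\omega_2=0$ for $|a|\ge2|b|$. So $\Omega_1$, as a function of $(a,b,X')$, is supported in the cone $|b|\le|a|$, $|X'|\le2|a|$. Likewise $\Omega_2$, as a function of $(a,b,Y')$, is supported in the cone $|a|\le2|b|$, $|Y'|\le2|b|$.

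Each of $\omega,\Omega_1,\Omega_2$ is homogeneous of degree two and smooth away from the origin of its own variables. Hence each has a Lipschitz gradient, and these gradients vanish when $a=b=0$. Write dots for the components of a direction. For an absolute constant $C_0$,
$$\big|\nabla^2\phi[(\dot X,\dot X',0,0)]\big|\le C_0\left(\dot a^2+\mathbf 1_{\{|X'|\le2|a|\}}\dot X'^2\right).\tag{10}$$
The symmetric bound holds in $(Y,Y')$. Finally, at $X'=Y'=0$,
$$\partial_{X'}\phi=-b-\partial_a\omega+\omega_1=0,\qquad\partial_{Y'}\phi=a-\partial_b\omega+\omega_2=0.\tag{11}$$

*The paths.* For $u=(u_0,\dots,u_n)$ define
$$\zeta(u)=\sqrt n\,(u_{j-1}-u_j)_{j=1}^n,\qquad\psi(u)=\sqrt{u_0^2+\|\zeta(u)\|^2}-u_0,\qquad\mathcal D(u)=\|\zeta(u)\|^2+\psi(u)^2.$$
By the Cauchy–Schwarz inequality, $|u_j-u_0|\le\|\zeta(u)\|$ for all $j$. We use the same notation for $v=(v_0,\dots,v_{n'})$, with $n'$ in place of $n$.

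**Proposition 2.** *For an absolute constant $C_1$, the function*
$$\Psi(u,v)=C_1\mathcal D(u)-C_1\mathcal D(v)+\phi(u_0,u_n,v_0,v_{n'})$$
*has the following properties.*

(a) *$\Psi-\|\zeta(u)\|^2$ is convex in $u$, and $\Psi+\|\zeta(v)\|^2$ is concave in $v$.*

(b) *The diagonal Hessian blocks have norms $O(n)$ and $O(n')$. The mixed block has norm $O(1)$ and involves only the end coordinates.*

(c) *If $u$ and $v$ are nonnegative constant vectors, then $\nabla\Psi=\nabla(u_0v_{n'}-v_0u_n)$.*

(d) *Let $u$ be supported in $\{0,\dots,i\}$ and $v$ in $\{0,\dots,j\}$, with $i<n$ and $j<n'$. Then $\nabla_u\Psi$ is supported in $\{0,\dots,i+1\}$, and $\nabla_v\Psi$ in $\{0,\dots,j+1\}$.*

*Proof.* The function $\psi$ is convex and nonnegative. As a function of $(u_0,\zeta)$ it satisfies $\|\nabla\psi\|\le2$ and $\psi\|\nabla^2\psi\|\le2$. Hence
$$2\|\dot\zeta\|^2+2\dot\psi^2\le\nabla^2\mathcal D[\dot u]\le14\,(\dot u_0^2+\|\dot\zeta\|^2),$$
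where $\dot\psi$ is the derivative of $\psi$ along $\dot u$. Since $\|\dot\zeta\|^2\le4n\|\dot u\|^2$, this gives (b).

For (a), first note that $\dot a^2\le\|\dot\zeta\|^2\le\nabla^2\mathcal D[\dot u]$. Now suppose that $|u_n|\le2|u_0-u_n|$. Then $|u_0|\le3\|\zeta\|$, so
$$1-\frac{u_0}{\sqrt{u_0^2+\|\zeta\|^2}}\ge\frac1{20}.$$
Differentiating $\psi$ gives $|\dot u_0|\le20(|\dot\psi|+\|\dot\zeta\|)$. Therefore
$$\dot u_n^2\le2\dot u_0^2+2\|\dot\zeta\|^2\le801\,\nabla^2\mathcal D[\dot u].$$
By (10), the choice $C_1=802C_0+1$ gives the convexity in (a). The concavity follows in the same way.

At a nonnegative constant vector, $\zeta=0$ and $\psi=0$, so $\nabla\mathcal D=0$. Also $a=b=0$ when both vectors are constant. This gives (c).

The gradient of $\mathcal D$ is a linear combination of $\nabla u_0$ and $\nabla\|\zeta\|^2$. The latter extends the support by at most one coordinate. Together with (11), this gives (d). ∎

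*The chain.* Put $\gamma=\alpha\alpha'\ge4$ and $\rho=\sqrt{1-3/\gamma}$, so that $\ln(1/\rho)\le3/\gamma$. Let $x=(x_0,\dots,x_{Kn})$ and $y=(y_0,\dots,y_{Kn'})$. Write $X_k=x_{kn}$ and $Y_k=y_{kn'}$. Set
$$u^k=\big(\rho X_k,\ \sqrt n\,x_{kn+1},\ \dots,\ \sqrt n\,x_{kn+n-1},\ X_{k+1}\big),$$
and define $v^k$ from $y$ and $n'$ in the same way. Let
$$S(x,y)=\sum_{k=0}^{K-1}\Psi(\alpha u^k,\alpha'v^k)+\frac32\sum_{k=0}^K(X_k^2-Y_k^2)-\gamma(X_0-Y_0).$$

The squares of the coordinates strictly between $X_k$ and $X_{k+1}$ sum to at most $2X_k^2+2\|\zeta(u^k)\|^2$. So, by (a),
$$\nabla^2_{xx}S[\dot x]\ge3\sum_k\dot X_k^2+2\sum_k\|\zeta(\dot u^k)\|^2\ge\|\dot x\|^2.$$
Likewise $S$ is 1-strongly concave in $y$.

Take $r=\frac12\|x\|^2$, $h=\frac12\|y\|^2$, $p=q=0$ and $F=S-r+h$. Each coordinate occurs in at most two terms $\Psi$. By (b), the smoothness constants of $F$ are $O(\alpha^2n^2)$, $O(\alpha'^2n'^2)$ and $O(\alpha\alpha')$, uniformly in $K$. So this instance is a model when $C_2$ is a large enough absolute constant.

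*The saddle point.* Let $z^\circ$ be the point at which $X_k=Y_k=\rho^k$ and all $u^k,v^k$ are constant vectors. Then $\|z^\circ\|^2\le4/(1-\rho^2)$. By (c), the gradient at $z^\circ$ of the first sum in $S$ equals that of
$$\gamma\rho\sum_k(X_kY_{k+1}-Y_kX_{k+1}).$$
Since $\gamma(1-\rho^2)=3$, all partial derivatives of $S$ vanish at $z^\circ$ except those in $X_K$ and $Y_K$. These two have absolute value $(\gamma-3)\rho^K$. By strong monotonicity, $\|z^*-z^\circ\|\to0$ as $K\to\infty$.

*The open coordinates.* For $0\le i<n$ and $0\le j<n'$ let
$$J(k,i,j)=\{x_0,\dots,x_{kn+i}\}\cup\{y_0,\dots,y_{kn'+j}\}.$$
Consider a point supported in this set. The terms $\Psi$ before the $k$-th involve only coordinates of the set. The later terms have zero gradient, by (c). So by (d), a call of $\nabla_xF$ increases $i$ by at most one, and a call of $\nabla_yF$ increases $j$ by at most one. The other oracles open nothing.

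Start from $J(0,0,0)$. Whenever $i$ reaches $n$ or $j$ reaches $n'$, enlarge the set to $J(k+1,0,0)$. Each increase of $k$ then costs at least $n$ calls of $\nabla_xF$ or at least $n'$ calls of $\nabla_yF$.

Put $\nu=N_x/n+N_y/n'$. For any integer $s\ge1$, the budget $sN$ cannot open $X_{\lfloor s\nu\rfloor+1}$. For large $K$, this coordinate of $z^*$ is at least $\frac12\rho^{s\nu+1}$, while $\|z^*\|$ stays bounded. Thus (6) gives $\Lambda\le\nu\ln(1/\rho)\le3\nu/\gamma$. ∎
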